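\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\LARGE All limit laws for the norms of iid\\[4pt] and extremal samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
Let $R_n$ be the $\ell^{p_n}$ norm of the excesses $(X_i-u_n)_+$, $i\le n$, where the $X_i$ are nonnegative iid random variables, $p_n\in[1,\infty]$ is an arbitrary sequence, and $u_n\ge0$ are thresholds for which the expected number of exceedances tends to infinity. We determine all nondegenerate limit laws of $(R_n-b_n)/a_n$, with no regularity assumption on the distribution, the exponents or the thresholds. They are the normal law, the spectrally positive stable laws of index in $[1,2)$, and three families which extend the Fr\'echet, Gumbel and Weibull laws. For each nonnormal limit we give necessary and sufficient conditions for convergence. For the normal limit we give a sufficient condition which is necessary outside a set of sample sizes of density zero. The extremal types theorem and the stable limit theory for nonnegative summands correspond to $p_n\equiv\infty$ and $p_n\equiv1$.
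\end{abstract}

\section{Introduction} \label{sect:intro}

Let $X,X_1,X_2,\ldots$ be nonnegative, nondegenerate iid random variables, with distribution function $F$ and left-continuous quantile function $Q$. Take any exponents $p_n\in[1,\infty]$ and any thresholds $u_n\ge0$ such that
\begin{equation} \label{eq:thr}
n(1-F(u_n))\to\infty .
\end{equation}
We study the norm of the vector of excesses,
\[
R_n=\Big(\sum_{i=1}^n (X_i-u_n)_+^{p_n}\Big)^{1/p_n},
\]
which is the largest excess when $p_n=\infty$. For $u_n=0$ this is the norm of the whole sample. We say that $R_n$ is \emph{attracted} to a nondegenerate random variable $Z$ if, for some $a_n>0$ and $b_n\in\R$,
\begin{equation} \label{eq:attr}
Z_n=\frac{R_n-b_n}{a_n}\tod Z .
\end{equation}

\smallskip

For $u_n=0$ the two ends of the scale are classical. If $p_n\equiv1$, the limits are stable, and their domains of attraction are known; see Gnedenko and Kolmogorov \cite{GK}. If $p_n\equiv\infty$, the answer is the theorem of Fisher, Tippett and Gnedenko; see de Haan and Ferreira \cite{deHaan}. Schlather \cite{Schlather} proposed to join the two theories by letting the exponent depend on $n$. He found families of limit laws which connect the normal law with the extreme value laws, and left the Gumbel case as a conjecture. Bogachev \cite{Bogachev} treated tails of Weibull type, building on the work of Ben Arous et al.~\cite{BBM} on sums of random exponentials. Jan{\ss}en \cite{Janssen} related the L\'evy measure of the limit of a power sum to the extreme value behavior of $F$, and treated the Gumbel domain through its von Mises representation. For lognormal $X$ the power sum is the partition function of the random energy model, see Bovier et al.~\cite{BKL}. Norms of excesses with $p_n\to\infty$ were introduced by Kevei, Oluoch and Viharos \cite{KOV}, who used them to extend the Hill estimator.

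These limit theorems for norms start from a regular tail and from exponents fitted to it. They leave open the two questions which the classical theories answer: \emph{which laws can appear in \eqref{eq:attr}, and exactly when?} We are not aware of an earlier answer to either. The usual argument is not available, because $R_n$ and $R_{2n}$ use unrelated exponents, so \eqref{eq:attr} gives no stability equation for $Z$. There are also natural candidates for further limits. Every law appears along subsequences (Example \ref{ex:sub}), semistable cluster points occur in a closely related model (Kabluchko \cite{Kabluchko}), and the moderate observations might add a drift or a Gaussian component to the contribution of the largest ones. For the quasi-norms with $p_n\to0$ a Gaussian component does appear (Example \ref{ex:quasi}).

\smallskip

Here we answer both questions. Theorem \ref{thm:types} in Section \ref{sect:types} lists all limit laws. The laws themselves are familiar from the papers above; the point is that there are no others. In Section \ref{sect:doa} we find their domains of attraction. For $u_n=0$ the sufficiency statements are close to those in \cite{Schlather, Bogachev, Janssen}, and our contribution is the necessity. It shows that any limit other than a normal or stable law of index at least $1$ forces $F$ into a max-domain of attraction and determines the asymptotic behavior of $p_n$ on the relevant scale. Section \ref{sect:hill} applies the direct half to the estimator of \cite{KOV}. The longer proofs are in Section \ref{sect:proofs}.

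\section{The limit laws} \label{sect:types}

We use quantiles and Poisson points, in the spirit of Cs\"org\H{o} et al.~\cite{CHM}. Write $X_i=Q(1-U_i)$ with iid uniform$(0,1)$ variables $U_i$. Put $q(s)=Q(1-e^{-s})$ for $s>0$, $q(s)=0$ for $s\le0$, and
\[
w_n(x)=(q(\log n+x)-u_n)_+,\qquad \xi_{n,i}=-\log(nU_i).
\]
For $c\in(0,\infty)$ let $\|(v_i)\|_c=(\sum_i |v_i|^c)^{1/c}$, and let $\|(v_i)\|_\infty=\sup_i|v_i|$. Then
\begin{equation} \label{eq:repr}
R_n=\|(w_n(\xi_{n,i}))_{i\le n}\|_{p_n}.
\end{equation}
Condition \eqref{eq:thr} means that $w_n(x)>0$ for each fixed $x$ and all large $n$. On $(-\log n,\infty)$ the points $\xi_{n,i}$ have mean measure
\[
m(\dd x)=e^{-x}\dd x .
\]
On each right half-line they converge in distribution to the points $\xi_1>\xi_2>\ldots$ of a Poisson process with intensity $m$. Define
\begin{align*}
\Phi_{\gamma,p}&=\|(e^{\gamma\xi_i})\|_p, && p\in[1,\infty],\ \gamma>1/p,\\
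\Psi_{\beta,c}&=\log\|(\exp\{-e^{-\beta\xi_i}\})\|_c, && c\in(0,\infty],\ \beta>0,\\
\Lambda_c&=\log\|(e^{\xi_i})\|_c, && c\in(1,\infty],\\
\Sigma_\alpha&=\lim_{x\to-\infty}\Big(\sum_{\xi_i>x}e^{\xi_i/\alpha}-\int_x^0e^{v/\alpha}m(\dd v)\Big), && \alpha\in[1,2).
\end{align*}
The variables $\Phi_{\gamma,\infty}$, $\Psi_{\beta,\infty}$, $\Lambda_\infty$ have the Fr\'echet, Weibull and Gumbel laws. For finite $p$ and $c$, the variables $\Phi_{\gamma,p}^p$ and $e^{c\Lambda_c}$ are positive stable, with indices $1/(\gamma p)$ and $1/c$. The law of $\Sigma_\alpha$ is spectrally positive $\alpha$-stable. Two laws are of the same \emph{type} if they differ by an increasing affine map.

\begin{theorem} \label{thm:types}
Let $F$, $p_n\in[1,\infty]$ and $u_n\ge0$ be arbitrary, subject to \eqref{eq:thr}. If $R_n$ is attracted to $Z$, then $Z$ is of the type of exactly one of
\[
N(0,1),\qquad \Phi_{\gamma,p},\qquad \Psi_{\beta,c},\qquad \Lambda_c,\qquad \Sigma_\alpha .
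\]
Each of these occurs with $u_n=0$.
\end{theorem}

The idea of the proof is the following. Along a subsequence, the local shape of $q$ near $\log n$ is determined by $Z$ and by the limits of $p_n$, $a_n/b_n$ and $p_na_n/b_n$. Replacing $n$ by $\lfloor e^tn\rfloor$ translates the shape, but may change these limits. The two tails of $Z$ provide quantities which are invariant under translation, and these show that the shape is in fact preserved. A separate argument, at sample sizes where the slope of $\log q$ is close to its running minimum, removes the contribution of the moderate observations. Both steps use convergence along the full sequence, as they must.

\begin{example} \label{ex:sub}
Any nondegenerate $Z$ can be written as $Z\eqd z(\xi_1)$ with $z$ nondecreasing. Take a sparse sequence $n_j$, and a bounded $q$ which agrees on $[\log n_j-j,\log n_j+j]$ with an increasing affine function of $z(\cdot-\log n_j)$. With $p_n=\infty$ and $u_n=0$, \eqref{eq:attr} holds along $n_j$.
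\end{example}

\section{Domains of attraction} \label{sect:doa}

The weight of the moderate observations is measured by
\[
I_n(r,x)=\int_0^\infty\Big(\frac{w_n(x-v)}{w_n(x)}\Big)^re^v\,\dd v,\qquad I_n(\infty,x)=0 .
\]
In the next proposition $w_n$ may be any nonnegative nondecreasing functions which vanish on $(-\infty,-\log n]$, with $R_n$ given by \eqref{eq:repr}, and $n$ may run through any sequence tending to infinity.

\begin{proposition} \label{prop:direct}
Assume that for some $\delta_n>0$ and a continuous, strictly increasing $h$
\begin{equation} \label{eq:shape}
\frac1{\delta_n}\log\frac{w_n(x)}{w_n(0)}\to h(x),\quad x\in\R,\qquad p_n\delta_n\to c\in(0,\infty].
\end{equation}
\begin{itemize}
\item[(i)] If $I_n(p_n,x)\to\int_0^\infty e^{c(h(x-v)-h(x))+v}\dd v<\infty$ for every $x$, then
\[
\delta_n^{-1}\log (R_n/w_n(0))\tod\log\|(e^{h(\xi_i)})\|_c .
\]
\item[(ii)] If $h(x)=x$, $c=1/\alpha$ with $\alpha\in[1,2)$, and $I_n(2p_n,0)\to\alpha/(2-\alpha)$, then
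\[
(R_n/w_n(0))^{p_n}-I_n(p_n,0)\tod\Sigma_\alpha,
\]
and $R_n$ is attracted to $\Sigma_\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $c<\infty$. Then $y_n=(w_n/w_n(0))^{p_n}\to e^{ch}$ locally uniformly, so the part of $T_n=\sum_iy_n(\xi_{n,i})$ with $\xi_{n,i}>x$ converges to the corresponding Poisson sum. In (i) the mean of the remaining part tends to $\int_{-\infty}^xe^{ch}\dd m$. In (ii) its variance is at most $\int_{-\infty}^xy_n^2\dd m\to\int_{-\infty}^xe^{2ch}\dd m$. Letting $x\to-\infty$ gives the two displayed limits. In (ii), $d_n=I_n(p_n,0)=\int_{-\infty}^0y_n\dd m\to\infty$ by Fatou's lemma, hence
\begin{equation} \label{eq:delta}
p_nd_n\big((T_n/d_n)^{1/p_n}-1\big)=T_n-d_n+o_\p(1),
\end{equation}
and the left-hand side is affine in $R_n$.

Let $c=\infty$. Denote by $M_n$ the largest $w_n(\xi_{n,i})$ and by $N_n$ the number of points above $x$. Since $I_n(p_n,x)\to0$, Markov's inequality shows that with probability tending to one
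\[
M_n\le R_n\le(N_n+1)^{1/p_n}\max\{M_n,w_n(x)\}.
\]
Here $N_n$ is tight, $1/p_n=o(\delta_n)$, and $\delta_n^{-1}\log(M_n/w_n(0))\tod h(\xi_1)$. Let $x\to-\infty$.
\end{proof}

Under \eqref{eq:shape} the integrands of $I_n$ converge pointwise, so only domination has to be checked. For $h(x)=x$ and $c>1/2$ it is enough that, for every $x$ and $\theta\in(0,1)$, there is a $C$ such that for large $n$
\begin{equation} \label{eq:dom}
w_n(x-v)\le w_n(x)e^{-\theta\delta_n(v-C)},\quad v\ge0 .
\end{equation}
If \eqref{eq:dom} holds for every $\theta>0$, then (i) applies for every $c>0$.

Let $x_F$ denote the right endpoint of $F$.

\begin{theorem} \label{thm:doa}
Assume \eqref{eq:thr}. The norm $R_n$ is attracted
\begin{itemize}
\item[(i)] to $\Phi_{\gamma,p}$ if and only if $Q(1-s)$ is regularly varying at $0$ with index $-\gamma$, and $p_n\to p$;
\item[(ii)] to $\Psi_{\beta,c}$ if and only if $x_F<\infty$, $x_F-Q(1-s)$ is regularly varying at $0$ with index $\beta$, and
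\[
p_n\frac{x_F-Q(1-1/n)}{x_F-u_n}\to c;
\]
\item[(iii)] to $\Lambda_c$ if and only if $F$ is in the Gumbel max-domain of attraction,
\[
p_n\Big(\frac{w_n(1)}{w_n(0)}-1\Big)\to c,\quad\text{and}\quad I_n(p_n,x)\to\frac1{c-1}\ \text{ for every }x;
\]
\item[(iv)] to $\Sigma_\alpha$ if and only if
\[
p_n\log\frac{w_n(x)}{w_n(0)}\to\frac x\alpha\ \text{ for every }x,\quad\text{and}\quad I_n(2p_n,0)\to\frac\alpha{2-\alpha}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of sufficiency.]
We apply Proposition \ref{prop:direct}, using that $u_n<q(\log n-v)$ eventually, for each fixed $v$. In (i) this gives $u_n=o(q(\log n))$, so \eqref{eq:shape} holds with $\delta_n=\gamma$, $h(x)=x$. With $s=\log n+x$ we have $w_n(x-v)/w_n(x)\le q(s-v)/q(s)$, and \eqref{eq:dom} follows from the Potter bounds \cite[Theorem 1.5.6]{BGT}.

In (ii) put $D=x_F-q$ and $\delta_n=D(\log n)/(x_F-u_n)$. Then $\delta_n\to0$, and \eqref{eq:shape} holds with $h(x)=1-e^{-\beta x}$. Moreover
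\[
\frac{w_n(x-v)}{w_n(x)}\le\exp\Big\{-\delta_n\frac{D(s-v)-D(s)}{D(\log n)}\Big\},\quad 0\le v<s,
\]
and the left-hand side vanishes for $v\ge s$. The Potter bounds give \eqref{eq:dom} for every $\theta>0$.

In (iii), $(w_n(x)-w_n(0))/(w_n(1)-w_n(0))\to x$ by \cite[Theorem 1.1.6]{deHaan}. Since $w_n\ge0$, this forces $\delta_n=w_n(1)/w_n(0)-1\to0$, and \eqref{eq:shape} holds with $h(x)=x$. In (ii) and (iii) we may replace $\log(R_n/w_n(0))$ by $R_n/w_n(0)-1$, because $\delta_n\to0$. In (iv) take $\delta_n=1/(\alpha p_n)$.
\end{proof}

For the normal law the criterion is L\'evy's classical one, written in terms of quantiles.

\begin{theorem} \label{thm:normal}
Assume \eqref{eq:thr}. If
\begin{equation} \label{eq:levy}
I_n(2p_n,x)\to\infty\quad\text{for every }x,
\end{equation}
then $R_n$ is attracted to the normal law. Conversely, if $R_n$ is attracted to the normal law, then \eqref{eq:levy} holds along a set of integers of density one.
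\end{theorem}

The exceptional set cannot be dropped. To see this, take $Z$ normal in Example \ref{ex:sub}, with $p_n=\infty$ on the sequence $n_j$ and $p_n=1$ elsewhere.

If $\log q$ is concave on $(0,\infty)$, then $\log w_n$ is concave, and the conditions on $I_n$ in Theorem \ref{thm:doa} follow from the other conditions. The next example shows that in general they do not. In the remaining examples $u_n=0$.

\begin{example}
Let $\log q(s)=\int_0^s\delta(t)\dd t$ with $\delta(t)=t^{-1/2+(\sin\sqrt t)/4}$. Since $\delta(t)\to0$ and $(\log\delta)'(t)\to0$, $F$ is in the Gumbel domain. Attraction to $\Sigma_\alpha$, or to $\Lambda_c$ with $c<\infty$, would require $p_n\delta(\log n)$ to be bounded. But $\log q(s)=o(s^{3/4})$, so near the maxima of the sine $p_n\log q(\log n)=o(\log n)$, and $I_n(p_n,0)\ge I_n(2p_n,0)\to\infty$ there. Thus, whatever the exponents, the only possible limits for this $F$ are the normal and the Gumbel law.
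\end{example}

\begin{example}
Take instead $\delta(t)=(4+\sin\log(1+t))/5$ and $p_n=1/\delta(\log n)\in[1,5/3]$. The integrand of $I_n(2p_n,0)$ is at most $e^{-v/5}$, so $R_n$ is attracted to $\Sigma_1$. The tail of $F$ is not regularly varying and $\E X^{5/3}=\infty$, so $F$ is in no classical domain of attraction, for sums or for maxima.
\end{example}

\begin{example} \label{ex:quasi}
Theorem \ref{thm:types} fails if $p_n\to0$ is allowed. Let $X=e^{V^2}$ with $V$ standard exponential, $s=\log n$, and $p_n=(s-2\log(2s))/(2s^2)$. Then $y_n(x)=(w_n(x)/w_n(0))^{p_n}\to e^x$. Up to an additive constant, a term of $T_n=\sum_iy_n(\xi_{n,i})$ equals $(1+o(1))n^{-1/2}(e^{p_nV^2}-1)/p_n$. By dominated convergence the terms with $V\le s/2$ contribute the variance $\var V^2=20$ in the limit, while $\int_{-s/2}^xy_n^2\dd m\le3e^{x/3}$ for $x<0$ and large $n$. By \cite[\S25, Theorem 1]{GK}, $T_n-d_n\tod\sqrt{20}\,N+\Sigma_1$ for suitable $d_n$, where $N$ is standard normal and independent of $\Sigma_1$. Since $T_n\ge ne^{-p_ns^2}\sim\sqrt n/p_n$, we have $p_nd_n\to\infty$. So \eqref{eq:delta} still holds, and $R_n$ is attracted to $\sqrt{20}\,N+\Sigma_1$.
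\end{example}

\section{The extended Hill estimator for large $p$} \label{sect:hill}

Let $X_{1,n}\le\ldots\le X_{n,n}$ be the order statistics. The estimator of \cite{KOV} is $(S_n(p_n)/\Gamma(p_n+1))^{1/p_n}$, where
\[
S_n(p)=\frac1{k_n}\sum_{i=1}^{k_n}\Big(\log\frac{X_{n+1-i,n}}{X_{n-k_n,n}}\Big)^p .
\]
It is shown there that $S_n(p_n)$, with random centering and norming, is asymptotically normal if $\liminf p_n^{-1}\log k_n>2$. The journal version of \cite{KOV} also contains stable limit theorems. The threshold is now random, so our converse results do not apply. Proposition \ref{prop:direct} does apply conditionally, and we record what it gives under regular variation alone. Let $V_n$ be the $(k_n+1)$th smallest of $U_1,\ldots,U_n$, and put $L_n=\log(Q(1-1/n)/Q(1-k_n/n))$.

\begin{theorem} \label{thm:hill}
Let $Q(1-s)$ be regularly varying at $0$ with index $-\gamma<0$. Assume that $k_n\to\infty$, $k_n/n\to0$, and $p_n^{-1}\log k_n\to\alpha\in[0,2)$ with $p_n$ finite. If $\alpha<1$, then
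\[
(k_nS_n(p_n))^{1/p_n}-L_n\tod\gamma\Lambda_{1/\alpha}.
\]
If $\alpha\ge1$, then
\[
\frac{k_n}{L_n^{p_n}}\bigg[S_n(p_n)-\int_{1/k_n}^1\Big(\log\frac{Q(1-uV_n)}{Q(1-V_n)}\Big)^{p_n}\dd u\bigg]\tod\Sigma_\alpha .
\]
\end{theorem}

\begin{proof}
Write $k=k_n$. As $nV_n/k\to1$ in probability, it suffices to prove the claims given $V_n=e^{-s_n}$, where $s_n=\log(n/k)+o(1)$. Then $(kS_n(p_n))^{1/p_n}$ has the form \eqref{eq:repr}, with sample size $k$ and
\[
w(x)=\log q(s_n+\log k+x)-\log q(s_n),\quad x>-\log k .
\]
By the Potter bounds, $\log q(s+t)-\log q(s)=\gamma t+o(1+t)$ uniformly in $t\ge0$ as $s\to\infty$. Hence $w(0)=L_n+o(1)\sim\gamma\log k$ and $w(x)-w(0)\to\gamma x$. This is \eqref{eq:shape} with $\delta_n=1/\log k$, $h(x)=x$, $c=1/\alpha$. The same estimate and the inequality $1-a\le e^{-a}$ give \eqref{eq:dom}. Now use Proposition \ref{prop:direct}, noting that $(w(0)/L_n)^{p_n}\to1$ when $\alpha>0$.
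\end{proof}

\section{Proofs} \label{sect:proofs}

Convergence of monotone functions means convergence at the continuity points of the limit, and limits are taken left-continuous. The constant $C$ may change from line to line. We use the description of max-stable laws \cite[Section 1.1]{deHaan} in the following form.

\begin{itemize}
\item[(M)] Let $g$ be finite, nondecreasing and nonconstant. If $g(\cdot+t)$ is an increasing affine function of $g$ for every $t$, then $g(x)$ is an affine function of $x$, or of $e^{\eta x}$ for some $\eta\ne0$.
\end{itemize}

\subsection{Infinitely divisible laws}

Let $S$ be infinitely divisible with Gaussian variance $\sigma^2$ and no negative jumps. Its L\'evy measure is the image of $m$, restricted to $(0,\infty)$, under a unique nondecreasing $y\ge0$. We call $y$ the \emph{jump function} of $S$. It satisfies $y(-\infty)=0$ and $\int(y\wedge1)^2\dd m<\infty$. We need three standard facts; see Sato \cite[Theorems 24.7, 25.3 and Section 26]{Sato}.

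\begin{itemize}
\item[(S1)] $S$ is bounded below if and only if $\sigma=0$ and $\int(y\wedge1)\dd m<\infty$. In that case $S\eqd d+\sum_iy(\xi_i)$, where $d$ is the left endpoint of $S$.
\item[(S2)] Let $\varphi(v)$ be $(v\vee1)^r$, $\exp\{r\log^2(v\vee1)\}$ or $e^v$, with $r>0$. Then $\E\varphi(S)<\infty$ if and only if $\int_0^\infty\varphi(y)\dd m<\infty$.
\item[(S3)] If $y\not\equiv0$, then $\E\exp\{S_+^r\}=\infty$ for every $r>1$.
\end{itemize}

\begin{lemma} \label{lemma:array}
Let $p_n<\infty$, let $y_n$ be a positive multiple of $w_n^{p_n}$, and put $T_n=\sum_iy_n(\xi_{n,i})$. Assume that $T_n-d_n\tod S$ along a subsequence. Then $S$ is infinitely divisible without negative jumps, and $y_n$ converges to its jump function $y$. Moreover, $\sigma=0$ if and only if
\begin{equation} \label{eq:nogauss}
\lim_{x\to-\infty}\limsup_n\int_{-\infty}^xy_n^2\,\dd m=0 .
\end{equation}
If $d_n=0$, then $\int_{-\infty}^xy_n\dd m\to d+\int_{-\infty}^xy\,\dd m$ for every $x$, with $d$ as in (S1).
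\end{lemma}

\begin{proof}
Write $Y_n=y_n(\xi_{n,1})$ and $f_n(s)=y_n(s-\log n)$. Choose $0<s_1<s_2$ with $\theta=q(s_1)/q(s_2)<1$. Since $u_n\ge0$ and $p_n\ge1$, we have $f_n(s_1)\le\theta f_n(s_2)$. The symmetrized sums are tight, so the difference of two independent copies of $Y_n$ tends to $0$ in probability. Hence $f_n(s_2)-f_n(s_1)\to0$, and so $f_n(s_2)\to0$. As $s_2$ can be arbitrarily large, the array is infinitesimal.

By the convergence criterion for triangular arrays \cite[\S25]{GK}, $S$ is infinitely divisible, the tails $m(y_n>r)$ converge to those of its L\'evy measure, and
\begin{equation} \label{eq:sigma}
\sigma^2=\lim_{\varepsilon\downarrow0}\liminf_n n\var(Y_n\wedge\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_n n\var(Y_n\wedge\varepsilon).
\end{equation}
If $d_n=0$, the criterion also gives $\int_{y_n\le r}y_n\dd m\to d+\int_{y\le r}y\,\dd m$ for almost all $r>0$. This yields $y_n\to y$ and the last assertion. Finally, compare two independent copies of $Y_n$, one with $-\log U\ge s_2$ and one with $-\log U\le s_1$. For $r\ge f_n(s_2)$ we obtain
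\begin{equation} \label{eq:var}
\var(Y_n\wedge r)\ge(1-\theta)^2(1-e^{-s_1})e^{-s_2}\,\E(Y_n\wedge r)^2 .
\end{equation}
So $\sigma=0$ if and only if $\lim_{\varepsilon\downarrow0}\limsup_n\int(y_n\wedge\varepsilon)^2\dd m=0$. This is equivalent to \eqref{eq:nogauss}, as $y(-\infty)=0$.
\end{proof}

For nondecreasing $g:\R\to[-\infty,\infty)$, not identically $-\infty$, define the left and right slopes
\[
\iota(g)=\liminf_{x\to-\infty}\frac{g(x)}x,\qquad \mu(g)=\limsup_{x\to\infty}\frac{g(x)}x .
\]
They lie in $[0,\infty]$, and both are multiplied by $A$ when $g$ is replaced by $Ag(\cdot+t)+B$ with $A>0$.

\begin{lemma} \label{lemma:index}
Let $S=\sum_iy(\xi_i)$, where $y>0$ is nondecreasing and $\int(y\wedge1)\dd m<\infty$. Let $\chi(x)$ be the quantile of $S$ of order $\exp\{-e^{-x}\}$. Then $\iota(\log y)=\iota(\log\chi)+1$.
\end{lemma}

\begin{proof}
The number of points above $x$ is Poisson with mean $e^{-x}$. It is at most $e^{-x}/2$ with probability at most $\exp\{-e^{-x}/8\}$. Hence $\chi(x+3)\ge y(x)e^{-x}/2$, which gives $\iota(\log y)\ge\iota(\log\chi)+1\ge1$.

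With probability at least $\frac12\exp\{-e^{-x}\}$ there is no point above $x$ and the other points contribute at most twice their mean. For $x\le0$ this probability exceeds $\exp\{-e^{1-x}\}$, so $\chi(x-1)\le2\int_{-\infty}^xy\,\dd m$. Thus $\iota(\log y)>\kappa>1$ implies $\iota(\log\chi)\ge\kappa-1$.
\end{proof}

\subsection{Subsequential limits}

From now on \eqref{eq:attr} is assumed. Let $H$ be the distribution function of $Z$, let $z(x)$ be its quantile of order $\exp\{-e^{-x}\}$, and let $z_0=z(-\infty)$ be its left endpoint. Shifting $Z$, we may assume that $z_0=-1$ or $z_0=-\infty$. Since $R_n\ge0$, we have $b_n>0$ for large $n$, and with
\[
\tau_n=a_n/b_n,\qquad\rho_n=p_n\tau_n
\]
we have $\limsup\tau_n\le1/|z_0|$. We may also assume that every $p_n$ is finite. Indeed, infinite values can be replaced by finite ones so large that $Z_n$ changes by $o_\p(1)$ and $\rho_n\ge n$ at these indices. The conditions to be proved then pass back to the original sequence.

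Call a subsequence \emph{settled} if $(\tau_n,p_n,\rho_n)$ has a limit $(\tau,p,\rho)$ along it, infinite values being allowed. Every subsequence contains a settled one. It is of \emph{kind} A, B or C according as $\rho=0$, $0<\rho<\infty$ or $\rho=\infty$. Below, $T_n$ is as in Lemma \ref{lemma:array}.

\begin{lemma} \label{lemma:kinds}
Along a settled subsequence the following hold.
\begin{itemize}
\item[(A)] If $\rho=0$, put $y_n=\rho_n^{-1}(w_n/b_n)^{p_n}$. Then $T_n-\rho_n^{-1}\tod Z$, and $y_n$ tends to the jump function $y$ of $Z$.
\item[(B)] If $0<\rho<\infty$, put $y_n=(w_n/b_n)^{p_n}$. Then $T_n\tod S$, and $y_n$ tends to the jump function $y$ of $S$. Here $S=(1+\tau Z)^p$ if $\tau>0$, and $S=e^{\rho Z}$ if $\tau=0$.
\item[(C)] If $\rho=\infty$, then $\max\{(w_n-b_n)/a_n,z_0\}\to z$. Moreover, with $r_n(t)=b_n+a_nt$,
\begin{equation} \label{eq:Cbulk}
\int_{w_n\le r_n(t')}\Big(\frac{w_n}{r_n(t)}\Big)^{p_n}\dd m\to0,\qquad z_0<t'<t .
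\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Parts (A) and (B) follow from $(R_n/b_n)^{p_n}=(1+\tau_nZ_n)^{p_n}$ and Lemma \ref{lemma:array}.

In (C), $1+\tau t>0$ for $t>z_0$, and $(r_n(t')/r_n(t))^{p_n}\to0$ for $z_0<t'<t$. Therefore $\E\exp\{-(R_n/r_n(t))^{p_n}\}\to H(t)>0$ at the continuity points $t>z_0$. By independence,
\[
\psi_n(t)=\int\big(1-\exp\{-(w_n/r_n(t))^{p_n}\}\big)\dd m\to-\log H(t).
\]
Since $v\le2(1-e^{-v})$ on $[0,1]$, the integral in \eqref{eq:Cbulk} is at most $2(r_n(t')/r_n(t))^{p_n}\psi_n(t')\to0$. It follows that
\[
\psi_n(t)\le m(w_n>r_n(t'))+o(1),\qquad\psi_n(t')\ge(1-o(1))\,m(w_n>r_n(t)).
\]
So $m(w_n>r_n(t))\to-\log H(t)$ at the continuity points $t>z_0$. Inverting this gives the claim.
\end{proof}

Until Subsection \ref{sub:normal} we assume that $Z$ \emph{is not normal}. Then $y\not\equiv0$ in kind A, and $y$ is the same for all subsequences of that kind. Fix $K>0$ such that $z(K-1)>z_0$, and $y(K-1)>0$ in kind A. Then $y(K-1)>0$ in kind B as well. Otherwise (S1) would give $H(z_0)\ge\exp\{-e^{1-K}\}$, that is, $z(K-1)=z_0$.

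By Lemma \ref{lemma:kinds}, $w_n(K+2)/w_n(K)$ is bounded along each settled subsequence, hence bounded. As $u_n\ge0$, we get
\begin{equation} \label{eq:ratio}
\limsup_{s\to\infty}q(s+1)/q(s)<\infty .
\end{equation}
Define the lower and upper growth indices of $q$ by
\begin{align*}
\gamma_*&=\sup\{\lambda\ge0:\ q(s-v)\le Ce^{-\lambda v}q(s)\text{ for some $C$, all large $s$, all }v\ge0\},\\
\gamma^*&=\inf\{\lambda\ge0:\ q(s+v)\le Ce^{\lambda v}q(s)\text{ for some $C$, all large $s$, all }v\ge0\}.
\end{align*}
By \eqref{eq:ratio}, $\gamma_*\le\gamma^*<\infty$.

\subsection{The moderate observations}

Fix an integer $J\ge1$. For large integers $s$ and $0\le u<q(s-J)$ put
\[
\lambda(s,u)=\max_{t=1,\ldots,J}\ \frac1t\log\frac{q(s)-u}{q(s-t)-u},\qquad\lambda(s)=\lambda(s,0),
\]
and let $\lambda_0=\liminf_{s\to\infty}\lambda(s)$. This is finite by \eqref{eq:ratio}. The following selection of points is akin to the P\'olya peaks of Drasin and Shea \cite{DS}. The same points work for all thresholds.

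\begin{lemma} \label{lemma:record}
We have $\lambda_0\le\gamma_*$. Assume that $\lambda(s)>0$ for all large $s$, and let $\theta\in(0,1)$. Then there are a constant $C$ and a sequence of integers $s\to\infty$ along which $\lambda(s)\to\lambda_0$ and
\begin{equation} \label{eq:record}
(q(s-v)-u)_+\le(q(s)-u)e^{-\theta\lambda(s,u)(v-C)},\quad v\ge0,\ 0\le u<q(s-J).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\lambda(s')\ge\lambda\ge0$ for all integers $s'\in[s_0,s]$, and let $0\le v\le s$. Starting from $s$, step down repeatedly by a maximizing $t$. Stop when the current point is below $s_0$, or when the next one would be below $s-v$. The distance covered is at least $v-C_1$, where $C_1=s_0+J$. Hence
\begin{equation} \label{eq:chain}
q(s-v)\le q(s)e^{-\lambda(v-C_1)}.
\end{equation}
This also holds for $v>s$, where $q(s-v)=0$. Taking $\lambda<\lambda_0$ shows that $\lambda_0\le\gamma_*$.

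There are $s_0$ and a sequence $s\to\infty$ with $\lambda(s)\to\lambda_0$ and $\lambda(s')\ge\theta\lambda(s)$ for all integers $s'\in[s_0,s]$. If $\lambda_0>0$, any sequence realizing the lower limit will do. If $\lambda_0=0$, take the times of the successive minima. For these $s$, \eqref{eq:chain} holds with $\lambda=\theta\lambda(s)$.

The function $G(r)=\log(q(s)-u)-\log(q(s)e^{-r}-u)_+$, with values in $[0,\infty]$, is convex and nondecreasing for $r\ge0$, and $G(0)=0$. For the $t$ attaining $\lambda(s,u)$ we have $t\lambda(s,u)\le G(t\lambda(s))$. Therefore $G(r)\ge r\lambda(s,u)/\lambda(s)$ for $r\ge J\lambda(s)$. With $r=\theta\lambda(s)(v-C_1)$ this proves \eqref{eq:record} for $v\ge C=C_1+J/\theta$. For smaller $v$ it follows from monotonicity.
\end{proof}

\begin{lemma} \label{lemma:small}
Assume that along a settled subsequence
\[
w_n(x_n-v)\le w_n(x_n)e^{-\lambda_n(v-C)},\quad v\ge0,
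\]
where $x_n\to K$, $\liminf p_n\lambda_n>1$ and $\liminf\lambda_n/\tau_n>0$. Then $\rho>0$. If $z_0=-1$, then $\tau=1$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $p_n\lambda_n-1\ge\varepsilon p_n\lambda_n$ for large $n$, and fix $v\ge C$. The event $\max_i\xi_{n,i}\le x_n-v$ has a positive limiting probability. Given this event, the mean of $(R_n/w_n(x_n))^{p_n}$ is eventually at most
\[
2e^{-x_n}\int_v^\infty e^{t-p_n\lambda_n(t-C)}\dd t\le C_1e^{-\varepsilon p_n\lambda_n(v-C)} .
\]
By Markov's inequality and $1/p_n\le\lambda_n$,
\begin{equation} \label{eq:smallball}
\liminf_n\p\big(R_n\le w_n(x_n)e^{-\varepsilon\lambda_n(v-C_2)}\big)>0 ,
\end{equation}
where $C_1$ and $C_2$ do not depend on $v$. In kind A this would give $T_n\le y_n(x_n)=O(1)$ with probability bounded away from zero, although $T_n=\rho_n^{-1}+O_\p(1)$. So $\rho>0$.

Since $\liminf\p(R_n\ge w_n(x_n))>0$ and $Z_n$ is tight, $w_n(x_n)\le b_ne^{C_3\tau_n}$. Taking $v$ large in \eqref{eq:smallball}, we get $\liminf\p(1+\tau_nZ_n\le e^{-M\tau_n})>0$ for every $M$. Hence $z_0\le(e^{-M\tau}-1)/\tau$ for every $M$, the right-hand side being $-M$ if $\tau=0$. For $z_0=-1$ this forces $\tau\ge1$.
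\end{proof}

To a large integer $s$ we attach the sample size $n=\lfloor e^{s-K}\rfloor$ and the point $x_n=s-\log n$. Then $x_n\ge K$, $x_n\to K$, and $w_n(x_n-v)=(q(s-v)-u_n)_+$.

\begin{lemma} \label{lemma:good}
Assume that $\int(y\wedge1)\dd m<\infty$ in kind A, if that kind occurs. Then some settled subsequence has $\rho>0$. If $z_0=-1$, then $\gamma_*>0$ and some settled subsequence has $p\gamma_*>1$.
\end{lemma}

\begin{proof}
Fix an integer $t_0$ with $z(K+1-t_0)<z(K-1)$. In kind C, Lemma \ref{lemma:kinds} gives
\begin{equation} \label{eq:Cslope}
\liminf_n\tau_n^{-1}\log\frac{w_n(x_n)}{w_n(x_n-t_0)}>0 .
\end{equation}
We claim that for some $J\ge t_0$
\begin{equation} \label{eq:steep}
p_n\lambda(s,u_n)\ge1+1/J\quad\text{for all large }s .
\end{equation}
Otherwise, letting $J\to\infty$, we find a settled subsequence along which, for each integer $t\ge1$, eventually $p_n\log(w_n(x_n)/w_n(x_n-t))\le t+1$. In kind C this contradicts \eqref{eq:Cslope}. In kinds A and B it gives $y(K+1-t)\ge y(K-1)e^{-t-1}$ for all $t$, contradicting $\int(y\wedge1)\dd m<\infty$.

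By \eqref{eq:steep}, $\lambda(s)>0$ for large $s$. Apply Lemma \ref{lemma:record} with $\theta(1+1/J)>1$, pass to a settled subsequence, and put $\lambda_n=\theta\lambda(s,u_n)$. Then $\liminf\lambda_n/\tau_n>0$. This follows from \eqref{eq:Cslope} in kind C, and from $\lambda_n\ge1/p_n=\tau_n/\rho_n$ in the other kinds. Lemma \ref{lemma:small} gives $\rho>0$.

Let $z_0=-1$. Then $\tau=1$, so $\lambda(s,u_n)$ is bounded away from $0$ along our subsequence. Suppose that $\lambda_0=0$. For fixed $v>C$ we have $u_n<q(s-v)$ eventually, so \eqref{eq:record} with $u=0$ yields
\[
\frac{q(s)-q(s-J)}{q(s)-u_n}\le\frac{J\lambda(s)}{1-e^{-\theta\lambda(s)(v-C)}}\to\frac J{\theta(v-C)} .
\]
As $v$ is arbitrary, $\lambda(s,u_n)\to0$, a contradiction. Thus $\gamma_*\ge\lambda_0>0$. Now \eqref{eq:thr} gives $u_n=o(q(s-J))$, so $\lambda(s,u_n)\to\lambda_0$. By \eqref{eq:steep}, $p\gamma_*\ge p\lambda_0>1$.
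\end{proof}

\subsection{Limits bounded below}

\begin{proposition} \label{prop:bounded}
If $z_0=-1$, then the conditions of Theorem \ref{thm:doa}(i) hold with some $p\in[1,\infty]$ and $\gamma>1/p$.
\end{proposition}

\begin{proof}
By (S1), Lemma \ref{lemma:good} applies. So $0<\gamma_*\le\gamma^*<\infty$, and $u_n=o(q(\log n))$. Every subsequence contains a settled one along which $w_n/q(\log n)$ converges to a positive finite function $f$. Call such an $f$, and its positive multiples, a \emph{cluster function}. Clearly $\gamma_*\le\iota(\log f)\le\gamma^*$. Passing from $n$ to $\lfloor e^tn\rfloor$ shows that $f(\cdot+t)$ is again a cluster function.

The two indices are approached by cluster functions, in the following sense.
\begin{itemize}
\item[(a)] If $\lambda>\gamma_*$, then some cluster function has $\iota(\log f)\le\lambda$.
\item[(b)] If $0<\lambda<\gamma^*$, then some cluster function has $\liminf_{x\to\infty}e^{-\lambda x}f(x)>0$.
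\end{itemize}
For (a), $\lambda_0<\lambda$ for every $J$ by Lemma \ref{lemma:record}. So there are arbitrarily large $s$ with $q(s-t)\ge e^{-\lambda t}q(s)$ for $t=1,\ldots,J$, and we let $J\to\infty$. For (b), for every $J$ there are arbitrarily large $s$ with $q(s+t)\ge e^{\lambda t}q(s)$ for $t=1,\ldots,J$. Otherwise, stepping upwards as in the proof of \eqref{eq:chain} would give $\gamma^*\le\lambda$. Again let $J\to\infty$.

Put $\zeta=\iota(\log(1+z))$. Consider a settled subsequence with cluster function $f$. If $p\gamma_*>1$, then $\tau=1$. This is Lemma \ref{lemma:small} with $x_n=K$ and a constant $\lambda_n\in(1/p,\gamma_*)$.

First let $\tau=1$. If $p<\infty$, the kind is B, and a multiple of $f^p$ is the jump function of $(1+Z)^p$, whose left endpoint is $0$. If $p=\infty$, the kind is C, and $f$ is a multiple of $1+z$. In both cases \emph{$p$ determines $f$ up to a factor}. By (S1) and Lemma \ref{lemma:index},
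\begin{equation} \label{eq:tau1}
1+Z\eqd C\,\|(f(\xi_i))\|_p,\qquad\iota(\log f)=\zeta+1/p .
\end{equation}
For the subsequence in Lemma \ref{lemma:good} this gives $0<\gamma_*-1/p\le\zeta<\infty$.

Next let $\tau<1$. Then $p\gamma_*\le1$, the kind is A or B, and $y$ is a multiple of $f^p$. By (S1), $\sum_iy(\xi_i)$ has the law of $1+Z$ in kind A, and of $(1+\tau Z)^p-(1-\tau)^p$ in kind B. In both cases its quantile $\chi(x)$ is comparable to $1+z(x)$ as $x\to-\infty$. By Lemma \ref{lemma:index},
\begin{equation} \label{eq:tau0}
\iota(\log f)=(\zeta+1)/p\ge(1+\zeta)\gamma_* .
\end{equation}

Now take any cluster function $f$ with $\iota(\log f)<(1+\zeta)\gamma_*$; one exists by (a). Its translates have the same left slope. By \eqref{eq:tau0} they all arise with $\tau=1$, and by \eqref{eq:tau1} with the same $p$. So they are multiples of $f$, which means that $f(x)=Ce^{\gamma x}$. Here $\gamma=\zeta+1/p>1/p$, and $1+Z$ is distributed as a multiple of $\Phi_{\gamma,p}$.

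In particular $\E Z_+^r<\infty$ for $0<r<1/\gamma$. Hence every cluster function $\tilde f$ satisfies $\int_0^\infty\tilde f^r\dd m<\infty$. This is immediate in kind C, and follows from (S2) in kinds A and B, using in kind A that the exponents are at least $1$. By monotonicity $\tilde f(x)=o(e^{x/r})$, so (b) gives $\gamma^*\le\gamma$. Thus $\gamma=\gamma^*<(1+\zeta)\gamma_*$.

Consequently \emph{every} cluster function has $\iota(\log f)<(1+\zeta)\gamma_*$. By what we have just proved, it is a multiple of $e^{\gamma^*x}$ and arises with $1/p=\gamma^*-\zeta$. Therefore $q(s+x)/q(s)\to e^{\gamma x}$ and $p_n\to p$.
\end{proof}

\subsection{Limits unbounded below}

Let $z_0=-\infty$, so that $\tau_n\to0$. Let $\Theta\subset[0,\infty]$ be the compact set of limit points of $\rho_n$. If $\rho_n\to\rho>0$ along a subsequence, then $p_n\to\infty$ and
\begin{equation} \label{eq:grho}
(w_n-b_n)/a_n\to g_\rho .
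\end{equation}
Here $g_\infty=z$, and for $\rho<\infty$ the function $e^{\rho g_\rho}$ is the jump function of $e^{\rho Z}$. This variable has left endpoint $0$ and no atom there. So $d=0$ in (S1), $g_\rho$ is finite, and $g_\rho(-\infty)=-\infty$. These statements do not use that $Z$ is nonnormal. Now put $\zeta=\iota(z)$. Then
\begin{equation} \label{eq:slopes}
\iota(g_\rho)=\zeta+1/\rho,\qquad\mu(g_\rho)=\mu(z).
\end{equation}
The first identity is Lemma \ref{lemma:index}. For the second, $1/\mu(g_\rho)$ is the supremum of the $r\ge0$ with $\int_0^\infty e^{rg_\rho}\dd m<\infty$. By (S2) these are the $r$ with $\E e^{rZ}<\infty$.

\begin{proposition} \label{prop:unbounded}
If $z_0=-\infty$ and $Z$ is not normal, then the conditions of Theorem \ref{thm:doa}(ii), (iii) or (iv) hold with some admissible parameters.
\end{proposition}

\begin{proof}
We use a normalization which suits all three kinds:
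\[
h_n(x)=\min\{p_n,\tau_n^{-1}\}\Big(\frac{w_n(x)}{w_n(K)}-1\Big).
\]
By Lemma \ref{lemma:kinds}, every subsequence contains a settled one along which $h_n$ converges to a function $h$. We call $h$, together with its subsequence, a \emph{profile}. Up to an additive constant,
\[
h=\begin{cases}
(\rho\wedge1)g_\rho&\text{in kinds B and C},\\
\log y&\text{in kind A with }p=\infty,\\
Cy^{1/p}&\text{in kind A with }p<\infty .
\end{cases}
\]
So no profile is constant, and a profile is bounded below exactly when $p<\infty$. Only $\log y$ can take the value $-\infty$.

There are $L\ge K$ and $c_0>0$ such that for large $n$
\begin{equation} \label{eq:compact}
h_n(L)-h_n(-L)\ge c_0,\qquad 0\le h_n(x)\le C(x)\quad\text{for each }x\ge K .
\end{equation}
Otherwise a diagonal sequence would produce a profile that is constant or takes the value $+\infty$. On compact sets $h_n$ is eventually an affine function of $q(\log n+\cdot)$. So, with $L'=L+1$, for large $s$
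\begin{equation} \label{eq:doubling}
q(s+3L')-q(s+L')\le C\big(q(s+L')-q(s-L')\big).
\end{equation}
Every finite profile inherits this inequality on the whole line. Hence it cannot be constant on a left half-line. It follows that $y>0$ everywhere if some profile of kind A has $\iota(h)<\infty$, and then all profiles are finite.

Suppose that all profiles are finite. Given a profile $h$ and $t\in\R$, choose a profile $h^t$ along a subsequence of the corresponding integers $\lfloor e^tn\rfloor$. Both $h^t$ and $h(\cdot+t)$ are finite nonconstant limits of affine transforms of the same monotone functions. Therefore
\begin{equation} \label{eq:translate}
h^t=A(t)h(\cdot+t)+B(t),\qquad A(t)>0 .
\end{equation}
We call $h^t$ a translate of $h$, and distinguish three cases.

\smallskip
\emph{Case 1: some profile $h$ of kind A has $\iota(h)<\infty$, and all its translates are of kind A.}
By \eqref{eq:translate}, $\log y(\cdot+t)$ is an increasing affine function of $\log y$ for each $t$. When $p<\infty$, this follows after matching the limits at $-\infty$ and taking logarithms. By (M) and $y(-\infty)=0$, either $y(x)=Ce^{x/\alpha}$, or $y(x)=C\exp\{-C'e^{-\beta x}\}$ with $C',\beta>0$. The latter contradicts $\iota(h)<\infty$ if $p=\infty$, and it contradicts \eqref{eq:doubling} if $p<\infty$. So $y(x)=Ce^{x/\alpha}$, and $0<\alpha<2$ since $\int(y\wedge1)^2\dd m<\infty$. Thus $Z$ is the sum of a stable variable and an independent, possibly degenerate, normal one. In particular $\p(Z>v)\sim Cv^{-\alpha}$.

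We show that $\Theta=\{0\}$. Suppose that $0<\rho\in\Theta$. Then $m(g_\rho>v)\sim\p(Z>v)$ as $v\to\infty$. This is clear for $\rho=\infty$. For $\rho<\infty$ the tail of $S=e^{\rho Z}$ is slowly varying, and the claim follows from Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT}, applied as $r\downarrow0$ to
\begin{equation} \label{eq:laplace}
-\log\E e^{-rS}=\int\big(1-\exp\{-re^{\rho g_\rho}\}\big)\dd m .
\end{equation}
Hence $g_\rho(x+t)/g_\rho(t)\to e^{x/\alpha}$ as $t\to\infty$. The translates of this profile are unbounded below, so they all have $p=\infty$. A diagonal choice gives a subsequence with $p_n\to\infty$ along which affine transforms of $q(\log n+x)$ tend to $e^{x/\alpha}$. Its profiles are bounded below although $p=\infty$, a contradiction.

So $\rho_n\to0$, and $y_n\to y$ along the full sequence. This is the first condition in (iv). Take $J=1$ and $\theta\in(\alpha/2,1)$ in Lemma \ref{lemma:record}. As $p_n\lambda(s,u_n)\to1/\alpha$, there is a $\kappa>1/2$ such that, along a subsequence,
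\[
y_n(x_n-v)\le y_n(x_n)e^{-\kappa(v-C)},\quad v\ge C .
\]
Thus \eqref{eq:nogauss} holds along this subsequence, and $\sigma=0$. Since $z_0=-\infty$, (S1) gives $\alpha\ge1$. By Lemma \ref{lemma:array}, \eqref{eq:nogauss} now holds along the full sequence. Hence $\int_{-\infty}^0y_n^2\dd m\to\int_{-\infty}^0y^2\dd m$, which is the second condition in (iv).

\smallskip
\emph{Case 2: Case 1 does not hold, but some profile has $\iota(h)<\infty$.}
Then this profile or one of its translates is of kind B or C. So $\Theta\ne\{0\}$, and $\zeta<\infty$ by \eqref{eq:slopes}. No profile has $p<\infty$, because it would be bounded below together with its translates, and we would be in Case 1.

If kind A occurs, then $\sigma=0$. Indeed, a Gaussian component gives $\p(Z\le-v)\ge e^{-Cv^2}$ for large $v$, and so $\zeta=\infty$. By (S1), $\int(y\wedge1)\dd m=\infty$, while $\int(y\wedge1)^2\dd m<\infty$. Hence $\iota(\log y)\in[1/2,1]$. In particular all profiles are finite.

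In kinds B and C, $\iota(h)=(\rho\wedge1)(\zeta+1/\rho)$. This vanishes only if $\zeta=0$ and $\rho=\infty$. In that event all translates have left slope $0$, so they all have $\rho=\infty$, and (M) applies to $z$. But a function in (M) which is unbounded below has a positive left slope, so the event is impossible. Since $\Theta$ is compact, the left slopes of all profiles lie in a compact subset of $(0,\infty)$.

By \eqref{eq:translate}, $A(t)=\iota(h^t)/\iota(h)$ is therefore bounded away from $0$ and $\infty$. Applying \eqref{eq:compact} to $h^t$, we see that $h(t+L')-h(t-L')$ is bounded away from $0$, and $h(t+K+2)-h(t+K+1)$ is bounded above. So $0<\mu(h)<\infty$ for every profile. By \eqref{eq:slopes}, $\mu=\mu(z)\in(0,\infty)$, and $Z$ has a finite exponential moment of some positive order. This excludes kind A, since $\mu(\log y)>0$ and (S2) would make a power moment of $Z_+$ infinite.

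For $\rho\in\Theta$, \eqref{eq:translate} now reads $g_{\rho(t)}=A'(t)g_\rho(\cdot+t)+B'(t)$ with $\rho(t)\in\Theta$. The right slopes in \eqref{eq:slopes} give $A'(t)=1$, and the left slopes then give $\rho(t)=\rho$. Thus $g_\rho(x)=\mu x+B$ and $1/\rho=\mu-\zeta$. So $\Theta=\{\rho\}$, and \eqref{eq:grho} holds along the full sequence. Therefore $F$ is in the Gumbel domain, and $p_n(w_n(1)/w_n(0)-1)\to c=\mu\rho$.

If $\rho<\infty$, then $c>1$ by (S1), and the last assertion of Lemma \ref{lemma:array}, with $d=0$, gives $I_n(p_n,x)\to1/(c-1)$. If $\rho=\infty$, use \eqref{eq:Cbulk} with $z(x-\varepsilon)<t'<t<z(x)$. It gives $\limsup I_n(p_n,x)\le e^\varepsilon-1$ for every $\varepsilon>0$. So (iii) holds.

\smallskip
\emph{Case 3: every profile has $\iota(h)=\infty$.}
Put $\Delta_s=q(s+1)-q(s)$ for integers $s$. There is a $J$ such that for all large $s$
\[
\Delta_s\le M_s/2,\quad\text{where }M_s=\max_{1\le i\le J}\Delta_{s-i}.
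\]
Otherwise, letting $J\to\infty$, we find a subsequence along which, for each $i$, eventually
\[
h_n(x_n)-h_n(x_n-i)\le2i\big(h_n(x_n+1)-h_n(x_n)\big)\le Ci ,
\]
and this gives a profile with finite left slope.

So $M_s$ is eventually nonincreasing, and $M_{s+J}\le M_s/2$. Hence $x_F<\infty$ and $M_{s+J}\le x_F-q(s)\le2JM_{s+J}$. It follows that $x_F-q(s)\le2(q(s+J')-q(s))$ for some $J'$ and all large $s$. By \eqref{eq:compact}, every profile is bounded above.

In kind A we have $p=\infty$ and $\iota(\log y)=\infty$, so $\int(y\wedge1)\dd m<\infty$. By Lemma \ref{lemma:good} there is a positive $\rho\in\Theta$. Any such $\rho$ satisfies
\begin{equation} \label{eq:rho}
\rho=\sup\{r>0:\ \E\exp\{e^{rZ}\}<\infty\}.
\end{equation}
For $\rho<\infty$ this follows from (S2) and (S3), as $e^{\rho Z}$ has bounded jumps. For $\rho=\infty$, $Z$ is bounded above. By \eqref{eq:rho}, $\E\exp\{Z_+^2\}<\infty$, so (S3) excludes kind A. Thus $\Theta=\{\rho\}$, and \eqref{eq:grho} holds along the full sequence.

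By \eqref{eq:translate} and (M), $g_\rho(x)=B-B'e^{-\beta x}$ with $B',\beta>0$. So $F$ is in the Weibull domain: $x_F-Q(1-s)$ is regularly varying with index $\beta$, and $x_F-Q(1-1/n)\sim B'a_n$; see \cite[Section 1.2]{deHaan}. Since $\tau_n\to0$, we also have $x_F-u_n\sim b_n$. Hence (ii) holds with $c=B'\rho$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:types} and \ref{thm:doa}.]
Let $R_n$ be attracted to a nonnormal $Z$. By Propositions \ref{prop:bounded} and \ref{prop:unbounded}, one of the four sets of conditions holds. By the sufficiency part and the convergence of types theorem, $Z$ is of the corresponding type.

It remains to see that the listed types are distinct. Only the $\Phi_{\gamma,p}$ are bounded below. Their moments determine $\gamma$, and by \eqref{eq:tau1} their left tail determines $\gamma-1/p$. Among the others, $\Sigma_\alpha$ has a power tail of index $\alpha$. For $\Lambda_c$, \eqref{eq:slopes} gives $\mu(z)=1$ and $\iota(z)/\mu(z)=1-1/c$, and this ratio depends only on the type. The right tail of $\Psi_{\beta,c}$ satisfies \eqref{eq:rho} with $\rho=c$, so it is lighter than a normal tail. If $\Psi_{\beta,c}\eqd A\Psi_{\beta',c'}+B$, then $c'=Ac$. For $c<\infty$, the jump functions $\exp\{-ce^{-\beta x}\}$ and $\exp\{-c'e^{-\beta'x}\}$ are then proportional, so $(\beta,c)=(\beta',c')$. For $c=\infty$ the laws are the classical Weibull ones.

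Finally, every type occurs with $u_n=0$. Use a Pareto law and constant $p_n$ for $\Phi_{\gamma,p}$, $\Sigma_\alpha$ and the normal law. Use $q(s)=s$, $p_n=c\log n$ for $\Lambda_c$, and $q(s)=1-e^{-\beta s}$, $p_n=cn^\beta$ for $\Psi_{\beta,c}$, with $n$ large.
\end{proof}

\subsection{Normal limits} \label{sub:normal}

\begin{proof}[Proof of Theorem \ref{thm:normal}.]
Assume \eqref{eq:levy}. Choose the multiple $y_n$ of $w_n^{p_n}$ so that $\widetilde T_n=\sum_i(y_n(\xi_{n,i})\wedge y_n(0))$ has variance $1$. By \eqref{eq:var}, for $x\ge0$
\[
C\ge\int_{-\infty}^0y_n^2\,\dd m\ge y_n(x)^2\big(e^{-x}I_n(2p_n,x)-1\big).
\]
So $y_n(x)\to0$ for every $x$. Then $T_n-\widetilde T_n\to0$ in probability, and by Lindeberg's theorem $\widetilde T_n-d_n\tod N(0,1)$, where $d_n=\E\widetilde T_n$. Since $1\le y_n(0)d_n$, we have $d_n\to\infty$, and \eqref{eq:delta} applies.

Conversely, let $Z$ be standard normal. For $0<\rho\in\Theta$ the function in \eqref{eq:grho} satisfies
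\begin{equation} \label{eq:normalshape}
g_\rho(x)\sim-\sqrt2e^{-x/2}\ \text{ as }x\to-\infty,\qquad\limsup_{x\to\infty}\frac{g_\rho(x)}{\sqrt{2x}}=1 .
\end{equation}
For $\rho=\infty$ these are properties of the normal quantile function. For $\rho<\infty$ the left-hand side of \eqref{eq:laplace} is asymptotic to $(\log r)^2/(2\rho^2)$ as $r\to\infty$. By the same Tauberian theorems, $m(g_\rho>-v)\sim v^2/2$ as $v\to\infty$, which is the first relation. By (S2), $\int_0^\infty\exp\{r(g_\rho)_+^2\}\dd m$ is finite exactly for $r<1/2$, which gives the second.

Suppose that $\rho_n\to\rho>0$ and $\rho_{n'}\to\rho'>0$ along two sequences with $n'/n\to e^t$. As in \eqref{eq:translate}, $g_{\rho'}=Ag_\rho(\cdot+t)+B$. By \eqref{eq:normalshape}, first $A=1$ and then $t=0$. So for all $\varepsilon,\eta>0$ the set $\{n\in[\eta N,N]:\rho_n\ge\varepsilon\}$ has diameter $o(N)$ as $N\to\infty$. Thus $\{n:\rho_n\ge\varepsilon\}$ has density zero for each $\varepsilon$, and $\rho_n\to0$ along a set of density one.

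Along this set, Lemma \ref{lemma:kinds}(A) holds with $y\equiv0$ and $\sigma=1$. By \eqref{eq:sigma}, for fixed $x$ and small $\varepsilon$,
\[
\liminf_n\int_{-\infty}^xy_n^2\,\dd m\ge\liminf_n\int(y_n\wedge\varepsilon)^2\dd m-\varepsilon^2e^{-x}\ge\frac12 .
\]
Since $y_n(x)\to0$, \eqref{eq:levy} follows.
\end{proof}

\end{document}
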